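\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Storage of random orthogonal patterns by the Ising perceptron:\\
the replica symmetric entropy is exact up to capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ising perceptron at zero margin is analyzed for randomly labeled patterns that form a uniformly random orthonormal system. Kabashima's replica symmetric (RS) calculation gives a capacity of about $0.940$. This value has been regarded as an approximation, because the de Almeida--Thouless (AT) condition signals an instability at the pattern ratio $0.810$. We ask what happens at that ratio. We prove that the RS entropy is exact whenever it is positive, and that its zero is the exact capacity. We also prove that the AT expression never vanishes below capacity. It can change sign only through a pole, at a branch point of Kabashima's $F$-function. Numerical evaluation, which the proofs do not use, places this pole at $0.810$.
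\end{abstract}

\section{Introduction}
How many examples a network with discrete weights can store is a basic question in the statistical mechanics of learning. For the Ising perceptron, one is given a $p\times N$ pattern matrix $X$ and random labels $y_\mu=\pm1$, and counts the solutions
\begin{equation}\label{Z}
Z=\#\{\bv w\in\{\pm1\}^N:\ y_\mu(X\bv w)_\mu>0\ \text{ for }\mu=1,\dots,p\}.
\end{equation}
The quantities of interest are the entropy $N^{-1}\ln Z$ and the capacity, which is the ratio $\alpha=p/N$ at which solutions disappear.

Independent Gaussian patterns are by now well understood. Krauth and M\'ezard \cite{KM} predicted the capacity $0.833$ from the zero of the RS entropy. The entropy formula was proved for small $\alpha$ \cite{Tal,BNSX}. Matching bounds on the capacity were obtained under numerical conditions \cite{DS,Huang}, and a computer-assisted verification of these conditions has been reported \cite{Shmalo}. Recent preprints give variational formulas at positive temperature for Ising weights with Gaussian patterns \cite{OAI1}, and for spherical weights with bi-orthogonally invariant patterns \cite{OAI2}. None of these results covers Ising weights with orthogonal patterns.

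That problem was introduced by Kabashima \cite{Kab} as an application of his theory of correlated patterns, in which the ensemble enters through a function $F(x,y)$. He found that the RS entropy vanishes at $\alpha\simeq0.940$, but that his AT condition is violated from $\alpha\simeq0.810$ onward. His iteration for the Thouless--Anderson--Palmer (TAP) equations also mostly failed to converge at $\alpha=0.9$. The value $0.940$ was therefore presented as an approximation, although finite-size experiments gave $0.938$ \cite{Kab,SK}. A continuous breaking of replica symmetry at positive entropy would make orthogonal patterns qualitatively different from independent ones. As far as we know, nobody has asked whether this transition is real.

This article shows that it is not. The RS entropy is exact all the way to its zero, and that zero is the capacity. The AT expression changes sign only where the solution moves from one sheet of $F$ to the other. The proof needs no computer assistance.

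There are two new ingredients. One is a pair of single-site inequalities, by which positive entropy forces both local and global stability. The other is a comparison principle for the moments of partition functions when orthogonal patterns are added one at a time. The surrounding techniques are borrowed. The contact point argument is Mourrat's \cite{Mou}, and it was applied to Gaussian perceptrons in \cite{OAI1}. The flattening of a Ruelle cascade appears in \cite{OAI1,CCM}. The different behavior of moments of order below and above one was analyzed by Talagrand \cite{Tal07}. Conditioning on a TAP iteration follows \cite{Bol,DS,FW}, and our estimate for adding one hard constraint adapts that of \cite{Tal}. The link between the AT condition and the stability of vector approximate message passing \cite{RSF} was found in \cite{TK}.

Section 2 fixes the model and the notation. Section 3 states and proves the main result, Theorem \ref{main}. Section 4 locates the branch point numerically and discusses the TAP equations, and section 5 is a summary.

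\section{Model definition}
Let $O$ be a Haar distributed $N\times N$ orthogonal matrix with rows $\bv e_1,\dots,\bv e_N$. The matrix $X$ consists of its first $p=\lfloor\alpha N\rfloor$ rows, where $0<\alpha\le1$. The labels are independent of $X$. They can be absorbed into the rows, so we set $y_\mu=1$.

Throughout, $\xi$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $P_Vf(x)=\E_\xi f(x+\sqrt V\xi)$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. The letters $C,c_0$ denote positive constants that do not depend on $N$ and may change from line to line.

Put $R=\phi/\Phi$. The normal law $\mathcal N(x,1)$ conditioned to be positive has mean $m(x)$ and variance $v(x)$, and its entropy is that of $\mathcal N(0,1)$ minus $J(x)$, where
\[
m=x+R,\qquad v=m'=1-Rm,\qquad J=-\ln\Phi+\tfrac12xR .
\]
The function $v$ increases from $0$ to $1$, with $v'=R(m^2-v)>0$ \cite{Sam}. We set $v(\infty)=1$ and $J(\infty)=0$. Finally, let
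\[
L(t)=\E\ln\Phi(t\xi),\qquad b(t)=1-\E v(t\xi)=-2\,\frac{dL}{d(t^2)} .
\]

\section{Analysis}
\subsection{The RS solution and the $F$-function}
Define
\[
B_t(\theta)=\max_{|M|<1}\Big\{\theta M-\frac{t^2M^2}2+\frac12\ln(1-M^2)\Big\}.
\]
The maximizer $M_t(\theta)=\partial_\theta B_t$ solves $\theta=M\,[t^2+(1-M^2)^{-1}]$. The RS entropy is
\begin{equation}\label{s}
s(\alpha)=\min_{t\ge0}\max_{\theta\ge0}S(t,\theta),\qquad
S(t,\theta)=\alpha L(t)+\E\ln2\cosh(\theta\xi)-B_t(\theta).
\end{equation}
With $r=\theta^2>0$ and $\chi_w=\E\sech^2(\theta\xi)$, its stationarity conditions are
\begin{equation}\label{RS}
c:=r\chi_w^2=\alpha b(t),\qquad t^2=\frac1{\chi_w}-\frac1{1-c}.
\end{equation}

\begin{lemma}\label{lemRS}
The min-max in \eqref{s} is attained at a solution of \eqref{RS}. Every solution has $c<2/\pi$ and $S\ge s(\alpha)$. The function $s$ is continuous and strictly decreasing on $(0,1]$, and it has a unique zero $\alpha_c\in(0,1)$.
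\end{lemma}

\begin{proof}
Put $h=\theta\xi$. As $\theta$ increases, $\chi_w$ decreases to $0$ and $c=(\E\xi\tanh h)^2$ increases to $2/\pi$. The quantity $Q=\E(\tanh h-\chi_wh)^2=1-\chi_w-c$ satisfies
\[
\frac{dQ}{d\theta}=\frac2\theta\,\E\Big[h^2\Big(\frac{\tanh h}h-\chi_w\Big)\sech^2h\Big]\ge0 .
\]
This is Chebyshev's association inequality under the weight $h^2$: the last two factors decrease in $|h|$, and the first of them has mean zero. Hence $\chi_w^{-1}-(1-c)^{-1}=Q/[\chi_w(1-c)]$ increases strictly from $0$ to $\infty$.

The derivative $\partial_\theta S=\theta\chi_w-M_t(\theta)$ has the sign of $t^2$ minus this expression. So the second equation in \eqref{RS} determines the unique maximizer in $\theta$. The derivative of $\max_\theta S$ with respect to $t^2$ is $(c-\alpha b)/2$. It is negative at $t=0$ and tends to $1/\pi-\alpha/4$, which is positive for $\alpha<4/\pi$. This proves the first two assertions.

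On $(0,4/\pi)$ the function $s$ is a minimum of strictly decreasing affine functions. Comparison with $t=0$ gives $s(\alpha)<(1-\alpha)\ln2$. As $\alpha\to0$ we have $c,r,t\to0$, so $s\to\ln2$.
\end{proof}

We next connect \eqref{RS} with \cite{Kab}. For orthogonal patterns, the extremization that defines $F$ gives
\begin{equation}\label{F}
xF_x=yF_y=-\frac c2,\qquad c(1-c)=\alpha xy .
\end{equation}
Thus $F$ has two sheets, $c<1/2$ and $c>1/2$, and
\begin{equation}\label{F2}
x^2F_{xx}=y^2F_{yy}=-\frac{c^2}{2(1-2c)},\qquad xyF_{xy}=-\frac{c(1-c)}{2(1-2c)} .
\end{equation}
Put $V_0=\chi_w/(1-c)$. A solution of \eqref{RS} gives the RS saddle point of \cite{Kab,SK} for random labels, with $\hat q_w=r$, $\hat\chi_u=V_0$, $\hat q_u=t^2V_0$ and $(x,y)=(\chi_w,\chi_u)=(\chi_w,b/V_0)$. Those papers declare it unstable when
\[
\mathcal A=\big(1-2F_{xx}\chi_w^{(2)}\big)\Big(1-\frac2\alpha F_{yy}\chi_u^{(2)}\Big)-\frac4\alpha F_{xy}^2\chi_w^{(2)}\chi_u^{(2)}
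\]
is negative, where $\chi_w^{(2)}=\E\sech^4(\theta\xi)$ and $\chi_u^{(2)}=\E[1-v(t\xi)]^2/V_0^2$. Introduce
\[
C_w=\frac{\chi_w^{(2)}}{\chi_w^2}-1,\qquad C_z=\frac{\alpha\E[1-v(t\xi)]^2-c^2}{(1-c)^2}.
\]
Then $\chi_u^{(2)}=\alpha\chi_u^2[1+C_z(1-c)^2/c^2]$, and substituting \eqref{F2} gives, for $c\ne1/2$,
\begin{equation}\label{AT}
\mathcal A=\frac{(1-c)^2\,(1-C_wC_z)}{1-2c}.
\end{equation}

\begin{theorem}\label{main}
Consider the model of section 2.
\begin{itemize}
\item[(a)] If $0<\alpha<\alpha_c$, then $N^{-1}\ln Z\to s(\alpha)$ in probability. If $\alpha_c<\alpha\le1$, then $Z=0$ w.h.p.
\item[(b)] If $0<\alpha<\alpha_c$, then \eqref{RS} has exactly one solution, and $C_wC_z<1$. Hence $\mathcal A$ never vanishes, and it is negative exactly when $c>1/2$.
\end{itemize}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Positive entropy implies stability}
We begin with one inequality for a weight and one for a constraint. Let $\eta(h)=\ln2\cosh h-h\tanh h$ be the entropy of a spin in the field $h$.

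\begin{lemma}\label{W}
Let $h$ have density $k(h)\cosh h$, where $k$ is even and nonincreasing in $|h|$. Then
\[
\E\eta(h)\le\ln2\,\frac{(\E\sech^2h)^2}{\E\sech^4h}.
\]
\end{lemma}

\begin{proof}
By the inequality of arithmetic and geometric means, it suffices to prove $\E\sech^4h+\E\eta/\ln2\le2\E\sech^2h$. This is linear in $k$, so we may take $k=1_{[-\ell,\ell]}$. Put $y=\tanh\ell$ and $\vartheta=\arcsin y$. The integrals of $\sech$, $\sech^3$ and $\eta\cosh$ over $[0,\ell]$ are
\[
\vartheta,\qquad\frac{\vartheta+y\sech\ell}2,\qquad
\vartheta-\sech\ell\,\Big(\ell-\frac{y\,\eta(\ell)}{1-y^2}\Big).
\]
We have $\ell=\sum_{j\ge0}y^{2j+1}/(2j+1)$ and $\eta(\ell)/(1-y^2)=\sum_{j\ge0}\eta_jy^{2j}$, where $\eta_j=\sum_{i>j}[2i(2i-1)]^{-1}$. Since $\eta_0=\ln2$ and $\eta_j\le1/(2j+1)$, the last bracket is at least $(1-\ln2)y$. The required difference is therefore at least $(3/2-1/\ln2)(\vartheta-y\sech\ell)\ge0$.
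\end{proof}

\begin{lemma}\label{Zl}
Let $x$ be a random variable in $(-\infty,\infty]$ with $\E v(x)\ge1-2/\pi$. Then
\[
\frac12\ln\E v+\E J\ \ge\ 0.7\,\Big(1-\frac{(\E v)^2}{\E v^2}\Big).
\]
\end{lemma}

\begin{proof}
Regard $J$ as a function of $u=1-v\in[0,1)$. We first prove
\begin{equation}\label{J}
J\ge\tfrac12u+0.7u^2+0.47u^4 .
\end{equation}
From $dJ/dx=-R(m^2+v)/2$ and the formulas of section 2, we obtain
\[
G:=2\frac{dJ}{du}=\frac{m^2+v}{m^2-v},\qquad
\frac{dG}{du}=\frac{G^2-1}2\Big(\frac{G-1}u-\frac1v\Big).
\]
Also $G\to\infty$ as $u\to1$, because the rescaled truncated normal law tends to an exponential law.

We claim that $G>G_1:=1/v+1.4u$. At a point where $G=G_1$,
\[
v^2\frac{d}{du}(G_1-G)=0.3-1.96v+2.688v^2+1.372v^3(2-v).
\]
This is positive. For $v\le0.21$ the first three terms suffice. For $v\ge0.21$ it is at least $0.3-1.96v+3.203v^2$, which has no real root. So if $G\le G_1$ somewhere, then $G<G_1$ for all larger $u$. There $dG/du\le0.7G^2$, and integration up to $u=1$ gives $G\ge1/(0.7v)$. This exceeds $G_1$ for small $v$, which proves the claim. Consequently $J+\frac12\ln v-0.35u^2$ increases with $u$.

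At $x=1$, the values $\phi(1)=0.241971$ and $\Phi(1)=0.841345$ give, to four decimals,
\[
u=u_1=0.3703,\qquad G=2.2248,\qquad J+\tfrac12\ln v-0.35u^2=0.0373 .
\]
For $u\ge u_1$, the difference of the two sides of \eqref{J} is thus at least
\[
f(u)=0.037-\tfrac12\ln(1-u)-\tfrac12u-0.35u^2-0.47u^4 .
\]
Here $f'=\frac u{1-u}[\frac12-(1-u)(0.7+1.88u^2)]$. The bracket is increasing and changes sign in $[0.68,0.69]$. On that interval $f'>-0.005$, and $f(0.68)>0.004$. Hence $f>0$.

At a point $0<u\le u_1$ where $G=1+3.1u$, we have $dG/du=\frac{3.1}2u(2+3.1u)(3.1-1/v)<3.1$, because $u(3.1-1/v)<0.57$ and $2+3.1u<3.2$. Since $G>1+3.1u$ at $u_1$, the same holds on $(0,u_1]$. Thus $J\ge u/2+0.775u^2$ on this range, which completes the proof of \eqref{J}.

Now put $\bar u=\E u$, which we may assume positive, and $u_0=\E u^2/\bar u$. H\"older's inequality gives $\E u^4\ge\bar uu_0^3$. Since $\bar u\le2/\pi$, we have $\frac12\ln(1-\bar u)\ge-\bar u/2-0.47\bar u^2$. Therefore
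\[
\frac12\ln\E v+\E J\ge\bar u\big[0.7u_0-0.47(\bar u-u_0^3)\big],\qquad
1-\frac{(\E v)^2}{\E v^2}=\bar u\Big[u_0-\frac{\bar u(1-u_0)^2}{1-(2-u_0)\bar u}\Big].
\]
The denominator equals $\E v^2$ and is positive. It remains to note that
\[
\frac{(\bar u-u_0^3)[1-(2-u_0)\bar u]}{\bar u}
\le\Big(1-\sqrt{u_0^3(2-u_0)}\Big)^2
\le(1-u_0)^2\Big(1+\frac{u_0(1-u_0)}{1+u_0}\Big)^2
\le1.18^2(1-u_0)^2,
\]
and that $0.47\cdot1.18^2<0.7$.
\end{proof}

Fix a solution of \eqref{RS}, with value $S$. It defines two single-site models.
\begin{itemize}
\item Draw $h\sim\mathcal N(0,r)$ and then $w=\pm1$ with mean $\tanh h$. Put $a_w=(w-\tanh h)/\sqrt{\chi_w}$.
\item Draw $y=(\iota,x)$ with $\iota\sim{\rm Bernoulli}(\alpha)$ and $x\sim\mathcal N(0,t^2)$ independent. Draw $z$ from $\mathcal N(x,1)$, conditioned to be positive if $\iota=1$. Its mean is $m_y=x+\iota R(x)$. Put $a_z=(z-m_y)/\sqrt{1-c}$.
\end{itemize}
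Both $a_w$ and $a_z$ have second moment one.

Suppose that $h$ is known and $\sqrt\sigma a_w+\xi$ is observed. Let $I_w(\sigma)$ be the mutual information, and let $E_w(\sigma)$ and $E_w(\sigma)^2C_w(\sigma)$ be the mean and variance of the posterior variance of $a_w$. Define $I_z(\gamma),E_z(\gamma),C_z(\gamma)$ in the same way from $y$ and $\sqrt\gamma a_z+\xi$. Then $C_w(0)=C_w$ and $C_z(0)=C_z$. In both models \cite{GWSV},
\begin{equation}\label{immse}
I'=E/2,\qquad E'=-E^2(1+C).
\end{equation}
Let $H(\sigma)$ be the mean posterior entropy of $w$. Let $D(\gamma)$ be $\frac12\ln(2\pi eE_z)$ minus the mean posterior differential entropy of $a_z$. Gaussian integration by parts gives
\[
H(0)=\E\ln2\cosh h-r\chi_w,\qquad D(0)=\tfrac12\ln(1-c)-\alpha L(t)-\tfrac12t^2c,
\]
so that $H(0)-D(0)=S$.

We also need $K(V)=\frac12\ln(1+\gamma)-I_z(\gamma)$, where $V=1/(1+\gamma)$. This is the mean Kullback--Leibler divergence of the law of $\sqrt{1-V}a_z+\sqrt V\xi$, given $y$, from $\mathcal N(0,1)$. It is nonnegative, nonincreasing and continuous on $[0,1]$, with $K(0)=D(0)$.

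\begin{lemma}\label{stab}
Suppose $S>0$. Then $C_wC_z<1$. Moreover, with $\gamma(\sigma)=1/E_w(\sigma)-1-\sigma\ge0$,
\[
U(\sigma):=K\Big(\frac1{1+\gamma(\sigma)}\Big)+\frac12\ln\Big(1+\frac\sigma{1+\gamma(\sigma)}\Big)-I_w(\sigma)\le0
\qquad\text{for all }\sigma\ge0 .
\]
\end{lemma}

\begin{proof}
The posterior field of $w$ has density $k(h)\cosh h$, where $k$ is proportional to the convolution of $e^{-h^2/2r}\sech h$ with a centered Gaussian. Convolution preserves symmetric unimodality, so Lemma \ref{W} gives $H\le\ln2/(1+C_w)$ at every $\sigma$.

The posterior of $z$ is a normal law of variance $1/(1+\tilde\gamma)$, where $\tilde\gamma=\gamma/(1-c)$, truncated if $\iota=1$. Rescale it so that this variance is one, and let $v$ be its variance after truncation. Then $\E v=1-c>1-2/\pi$ at $\gamma=0$, and $d\,\E v/d\ln(1+\tilde\gamma)=\E v(1-v)\ge0$ by \eqref{immse}. Also $D=\frac12\ln\E v+\E J$. Since $0.7>\ln2$, Lemma \ref{Zl} gives $D\ge\ln2\cdot C_z/(1+C_z)$ at every $\gamma$.

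For $E\in(0,1]$ choose $\sigma,\gamma$ with $E_w(\sigma)=E_z(\gamma)=E$, and put $\Psi(E)=H(\sigma)-D(\gamma)$. By \eqref{immse} and these two bounds,
\begin{equation}\label{key}
2E\,\Psi'(E)=\frac1{1+C_w(\sigma)}-\frac{C_z(\gamma)}{1+C_z(\gamma)}\ \ge\ \frac{\Psi(E)}{\ln2}.
\end{equation}
At $E=1$ this gives $C_wC_z<1$. Integrating gives $\Psi(E)\le SE^{1/(2\ln2)}\le S$.

Now $U(0)=0$. Since $E_w$ decays exponentially, $U(\infty)=D(0)-H(0)<0$. Also
\[
U'(\sigma)=\tfrac12C_w(\sigma)\,[E_w(\sigma)-E_z(\gamma(\sigma))],\qquad C_w(\sigma)>0 .
\]
At a positive maximum of $U$ the two errors would therefore have a common value $E$. But then $U=\Psi(E)-S\le0$.
\end{proof}

\subsection{A comparison principle for moments}
For a unit vector $\bv u$, let $\bv u_k$ be its normalized projection onto $\{\bv e_1,\dots,\bv e_k\}^\perp$, and put
\[
\zeta_{k+1}(\bv u)=\sqrt{N-k}\ \bv e_{k+1}\cdot\bv u_k .
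\]
For fixed $\bv u$ these variables are independent, and they have the same signs as the coordinates of $O\bv u$.

Let $\mu$ be a random measure of finite support on the unit sphere, with mass at most $2^N$. Let $f_1,f_2,\dots$ be copies of a random, almost everywhere continuous function $f$ with $0\le f(\zeta)\le Ce^{-\zeta^4/C}$ and $\E\int f>0$. Let $\bv g$ be a standard Gaussian vector. These objects and $O$ are all independent. Fix $\tau_1<1$ and $n=1+\eps\in(0,2)$ with $n\ne1$. For $k\le k_1=\lfloor\tau_1N\rfloor$ define
\[
\cZ_k(\sigma)=\int\mu(d\bv u)\,e^{\sqrt{\sigma(N-k)}\,\bv g\cdot\bv u_k}\prod_{j\le k}f_j(\zeta_j)1\{|\zeta_j|\le N^{1/10}\},
\qquad\cF_k=\frac1n\ln\E\cZ_k^n .
\]
For $\sigma\ge0$ and $q\in[0,1]$ put
\[
\chi=1-q,\qquad A=\sigma(1+\eps q),\qquad a=A\chi .
\]
Call $(\sigma,q)$ \emph{admissible} if $a\le q$. In that case $1-a\ge\max(\chi,1-2\sigma\chi)\ge1/(1+2\sigma)$. We then put $V=\chi/(1-a)\in[0,1]$ and
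\begin{equation}\label{Delta}
\Delta_n(\sigma,q)=-\frac A2-\frac{\eps\ln(1-a)+\ln(1+\eps a)}{2n}
+\frac1n\ln\E\Big[P_Vf\Big(\sqrt{\tfrac{1-V}{1+\eps a}}\,\xi\Big)^n\Big].
\end{equation}

\begin{proposition}\label{comp}
Let $T\in C^2([0,\tau_1]\times[0,\sigma_1])$ satisfy the following conditions.
\begin{itemize}
\item[(i)] $\cF_0(\sigma)\le NT(0,\sigma)+o(N)$, uniformly in $\sigma\le\sigma_1$.
\item[(ii)] $2\partial_\sigma T(\tau,\sigma_1)>(1-\tau)\max(1,n)$ for all $\tau$.
\item[(iii)] $\partial_\tau T(\tau,\sigma)\ge\Delta_n(\sigma,q)$ whenever $(\sigma,q)$ is admissible and either $(1-\tau)(1+\eps q)=2\partial_\sigma T$, or $\sigma=0$ and $(1-\tau)(1+\eps q)\le2\partial_\sigma T$.
\end{itemize}
Then $\cF_{k_1}(0)\le NT(\tau_1,0)+o(N)$.
\end{proposition}

\begin{proof}
Write $\sigma=\theta^2$. Add $N^{1/4}\sum_{j\ge1}2^{-j}x_jh_j(\bv u_k)$ to the exponent in $\cZ_k$. Here $x_j\in[0,2]$, and the $h_j$ are independent Gaussian fields with covariance $(\bv u\cdot\bv u')^j$. This changes $\cF_k$ by $O(\sqrt N)$.

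Let $\av\cdot$ be the Gibbs average of $\cZ_k$, and let $\hE$ be the expectation tilted by $\cZ_k^n$. Put $d=N-k$, and replace $\bv g$ by its projection onto $\{\bv e_1,\dots,\bv e_k\}^\perp$. Write
\[
R_{ll'}=\bv u_k^l\cdot\bv u_k^{l'},\qquad q_N=\hE\av{R_{12}},\qquad
M_N=\bv g\cdot\bv u_k/\sqrt d,\qquad\Gamma_N=|\bv g|^2/d,
\]
where $l,l'$ label replicas. Gaussian integration by parts gives
\begin{equation}\label{der}
\partial_\theta\cF_k=d\,\hE\av{M_N}=d\,\theta(1+\eps q_N),\qquad|\partial_{x_j}\cF_k|\le4^{1-j}\sqrt N .
\end{equation}

\emph{Step 1: adding one pattern.} Passing from $\bv u_k$ to $\bv u_{k+1}$ changes overlaps by $O(N^{-4/5})$, because of the cutoff on $\zeta_{k+1}$. The covariance of the perturbation therefore changes by $o(1)$. By Gaussian interpolation,
\begin{equation}\label{inc}
\cF_{k+1}-\cF_k\le\frac1n\ln\hE\av{W_N}^n+o(1),\qquad
W_N=f(\zeta)1\{|\zeta|\le N^{1/10}\}\,e^{\theta[(\omega-1)dM_N-\omega g\zeta]} .
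\end{equation}
Here $\zeta=\zeta_{k+1}$, $g=\bv g\cdot\bv e_{k+1}$ and $\omega=\sqrt{(d-1)/(d-\zeta^2)}$. Under $\hE$, the function $f=f_{k+1}$ and the uniform direction $\bv e_{k+1}$ are fresh randomness.

The field changes $\ln\cZ_k$ by at most $\theta d\sqrt{\Gamma_N}$. Hence the tilted probability of $\Gamma_N>x$ is at most $e^{-c_0Nx}$ for $x\ge C$. On $\Gamma_N>C$ we have $W_N\le\exp(C\Gamma_NN^{3/5})$, so this event is negligible. On $\Gamma_N\le C$ the variable $g$ is subgaussian, and the decay of $f$ gives $W_N\le C_\lambda e^{\lambda g^2}$ for every $\lambda>0$. Thus $\av{W_N}^n$ is uniformly integrable, and $\cF_{k+1}-\cF_k\le C$.

\emph{Step 2: the contact point.} Suppose that $\cF_{k_1}(0)\ge NT(\tau_1,0)+2\delta N$ along a subsequence, with $\delta>0$. Maximize
\[
\Xi_k(\theta,x)=\cF_k(\theta^2,x)-NT(k/N,\theta^2)-\delta k+N^{3/4}\theta-8\sqrt N\sum_j4^{-j}(x_j-1)^2
\]
over $k\le k_1$, $0\le\theta\le\sqrt{\sigma_1}$ and $x$. By (i) the maximum occurs at a positive time, which we call $k+1$. Comparison with time $k$ gives
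\begin{equation}\label{contra}
\cF_{k+1}-\cF_k\ge\partial_\tau T+\delta-o(1).
\end{equation}
By \eqref{der} and (ii), the maximizer has $|x_j-1|\le1/4$ and $c_0N^{-1/4}\le\theta\le\sqrt{\sigma_1}-c_0$. By Step 1, it also maximizes $\Xi_k$ up to an additive constant.

Shift $\theta$ by $\pm N^{-1/2}$ in $\Xi_k$. With $\lambda_N=2N\theta\,\partial_\sigma T-N^{3/4}$, this gives $\hE\av{e^{\pm(dM_N-\lambda_N)/\sqrt N}}^n\le C$. Jensen's inequality then gives
\begin{equation}\label{conc}
\hE\av{|M_N-\lambda_N/d|}\le CN^{-1/2}.
\end{equation}
Shifting $x_j$ by $\pm N^{-1/4}$ gives in the same way $\hE\av{|h_j-\hE\av{h_j}|}\le C_j$.

Pass to a subsequence along which $k/N\to\tau$, $\theta$ converges, $q_N\to q$, and the overlap array converges in law under $\hE\av\cdot$. By \eqref{der} and \eqref{conc}, the limit satisfies one of the two slope conditions in (iii), and $M_N\to M=\theta(1+\eps q)$ in probability.

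For smooth compactly supported $\psi$, integration by parts in $\bv g$ gives $\hE[(\Gamma_N-1-n\theta\av{M_N})\psi(\Gamma_N)]\to0$. Hence $\Gamma_N\to\Gamma=1+nA$. The Cauchy--Schwarz inequality gives $0\le q\Gamma-M^2=q-a$, so $(\sigma,q)$ is admissible.

Finally, integrate $\hE\av{h_j(\bv u_k^1)\psi}$ by parts, where $\psi$ is a bounded continuous function of the overlaps of $l$ replicas. The coefficient of $h_j$ diverges while its fluctuations stay bounded. In the limit we obtain
\begin{equation}\label{GG}
(l-n)\,\E\psi R_{1,l+1}^j=(1-n)\,\E\psi\ \E R_{12}^j+\sum_{i=2}^l\E\psi R_{1i}^j\qquad(j\ge1).
\end{equation}

\emph{Step 3: reduction to a constant overlap.} Approximate $\av{W_N}$ by an average over finitely many replicas. This shows that $\hE\av{W_N}^n\to\E\av W^n$, where
\[
W=f(\zeta)\,e^{A(\zeta^2-1)/2-\theta g\zeta}.
\]
Given the limiting array, $g,\zeta^1,\zeta^2,\dots$ are centered Gaussian with $\E g^2=\Gamma$, $\E g\zeta^l=M$ and $\E\zeta^l\zeta^{l'}=R_{ll'}$. The bracket now denotes the limit of averages over replicas. We claim that $\E\av W^n$ is at most its value for the array whose off-diagonal entries all equal $q$.

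If $n>1$, take $l=2$, $j=1$ and $\psi=R_{12}$ in \eqref{GG}. This gives ${\rm Var}\,R_{12}=(2-n){\rm Cov}(R_{12},R_{13})\le(2-n){\rm Var}\,R_{12}$. Thus $R_{12}=q$, and the claim holds with equality.

If $n<1$, condition on $f$ and $g$. The covariance of the $\zeta^l$ becomes $R'=R-M^2/\Gamma$, which also satisfies \eqref{GG}. Let $\nu$ be the law of $R'_{12}$. Partition the replicas by sampling from Poisson--Dirichlet weights $(\pi_i)$ with parameter $n$. Put independent copies of $R'$ on the blocks, and zero between blocks. If replica $1$ lies in a block of size $l_1$ among the first $l$ replicas, the next replica joins that block with probability $(l_1-n)/l$. Together with \eqref{GG}, this shows that the new array satisfies the ordinary Ghirlanda--Guerra identities, with overlap law $n\delta_0+(1-n)\nu$. For the new array, $\E\ln\av W$ equals
\[
\E\ln\sum_i\pi_i\av W_i=\frac1n\ln\E\av W^n ,
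\]
where the $\av W_i$ are independent copies of the old average.

An exchangeable Gram array satisfying these identities has nonnegative entries. Its off-diagonal law is the limit of those of finite Ruelle cascades whose overlap laws converge to its own \cite[ch.~2]{Pan}. We may therefore assume a cascade with overlaps $0=q_0<q_1<\dots<q_\ell$ and parameters $n=n_1<\dots<n_{\ell+1}=1$. Since $|x^n-y^n|\le|x-y|^n$, approximation in $L^1$ also lets us assume that $\ln W$ is smooth and bounded, with bounded derivatives.

Let $Y_i$ be the function at level $i$ of the Parisi recursion for $\ln W$. The derivative of the cascade value with respect to $q_i$ is $-\frac12(n_{i+1}-n_i)\widetilde\E(Y_i')^2$, where $\widetilde\E$ uses the tilted Gaussian transitions of the recursion. Under these transitions $Y_i'$ is a martingale, so $\widetilde\E(Y_i')^2$ is nondecreasing in $i$ (see \cite[Lemma 3.6]{CCM}). By Chebyshev's inequality, moving $q_1,\dots,q_\ell$ linearly to their mean under $\nu$ cannot decrease the value. This proves the claim.

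\emph{Step 4: the Gaussian integral.} For constant overlap, write $\zeta=\bar\zeta+\sqrt\chi\xi$ with $\E\bar\zeta^2=q$ and $\E g\bar\zeta=M$. Put $y=\bar\zeta-\theta\chi g$. Completing the square gives
\[
\E_\xi W=\frac{e^{-A/2}}{\sqrt{1-a}}\exp\Big[\frac{Ay^2}{2(1-a)}-\theta gy-\frac{\sigma\chi g^2}2\Big]\,P_Vf\Big(\frac y{1-a}\Big).
\]
Put $\rho=1-n\sigma\chi$. It is positive because $(1+nA)\rho=1+n^2\sigma(q-a)$. The variance of $y$ is $(q-a)\rho$, and $g\sim\mathcal N(n\theta y/\rho,1/\rho)$ given $y$.

Take the $n$th power and integrate over $g$. The terms containing $g$ contribute $\sqrt\rho\,e^{-n^2\sigma y^2/2\rho}$. The remaining Gaussian weight changes the variance of $y$ to $(q-a)(1-a)/(1+\eps a)$. Since $(q-a)/(1-a)=1-V$, the result is $\E(\E_\xi W)^n=e^{n\Delta_n(\sigma,q)}$.

Now \eqref{inc} and \eqref{contra} give $\Delta_n(\sigma,q)\ge\partial_\tau T+\delta$, which contradicts (iii).
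\end{proof}

In both applications below, the term $\varpi(\sigma)=(\sigma-\sigma_1+1)_+^3$ ensures condition (ii).

\subsection{The upper bound: $n\to0$}
For $\beta>0$ put $Z^\pm=\sum_{\bv w}\prod_{j\le p}f^\pm(\bv e_j\cdot\bv w)$, where
\[
f^+(z)=e^{-\beta z_-^2},\qquad f^-(z)=1\{0<z\le\ln N\}\,e^{-(z-\beta)_+^4}.
\]
Then $Z^-\le Z\le Z^+$.

Let $\alpha<1$, and let $P$ be the projection onto $\ker X$. For fixed $\bv v\neq0$ we have $\Pp(|P\bv v|<\kappa|\bv v|)\le(C\kappa)^{N-p}$. By a union bound there is a $\kappa>0$ such that, with probability at least $1-e^{-N}$,
\begin{equation}\label{kashin}
|P\bv v|\ge\kappa|\bv v|\qquad\text{for all }\bv v\in\{-1,0,1\}^N .
\end{equation}

\begin{proposition}\label{upper}
For $\alpha<1$ and $\beta,\delta>0$, we have $Z^-\le e^{N(s(\alpha)+3\delta)}$ w.h.p.
\end{proposition}

\begin{proof}
Take $\tau_1=\alpha$, let $\mu$ be counting measure on $N^{-1/2}\{\pm1\}^N$, and let $f(\zeta)=1\{\zeta>0\}e^{-(\kappa\zeta-\beta)_+^4}$. On the event \eqref{kashin} we have $\kappa|\zeta_j|\le|\bv e_j\cdot\bv w|$, so $Z^-\le\cZ_p(0)$ for large $N$. With $t$ a minimizer in \eqref{s}, set
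\[
T=s(\alpha)+(\tau-\alpha)L(t)+(1-\tau)B_t(\sqrt\sigma)+\delta(1+\tau)+\varpi(\sigma).
\]
Choose $\sigma_1$ so large that $M_{t'}(\sqrt\sigma)^2\ge b(t')$ for all $t'\le t$ and $\sigma\ge\sigma_1-1$. Condition (i) holds for small $n$, because $\cF_0/N=n^{-1}\ln\E(2\cosh\theta\xi)^n$ tends to $\E\ln2\cosh\theta\xi$ uniformly on $[0,\sigma_1]$.

Suppose that (iii) fails along a sequence $n\to0$, and take a limit point $(\tau,\sigma,q)$. In the limit $a=\sigma\chi^2\le q$. Put $t'^2=1/\chi-1/(1-a)\ge0$, so that $M_{t'}(\theta)=\theta\chi$. Use $f\le1\{\zeta>0\}$ and the monotonicity of $L^n$ norms in \eqref{Delta}. This gives
\[
\limsup\Delta_n\le-\frac{\sigma\chi}2-\frac12\ln(1-a)-\frac a{2(1-a)}+L(t')=L(t')-B_{t'}(\theta),
\]
where the right side is $-\infty$ if $\chi=0$.

If $0<\sigma\le\sigma_1-1$, the slope condition gives $t'=t$. If $\sigma=0$, it gives $t'\ge t$; here $B=0$ and $L$ is decreasing. If $\sigma>\sigma_1-1$, it gives $t'\le t$; here the derivative of $L-B$ in $t'^2$ is $(M_{t'}^2-b)/2\ge0$. In every case $\limsup\Delta_n\le L(t)-B_t(\theta)=\partial_\tau T-\delta$, a contradiction.

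Proposition \ref{comp} therefore applies for some $n>0$. Since $T(\alpha,0)<s(\alpha)+2\delta$, Markov's inequality completes the proof.
\end{proof}

\subsection{Fluctuations around the RS solution: $n\downarrow1$}
Fix a solution of \eqref{RS} with $S>0$. We build a model in which the two centered single-site laws are coupled by a Haar matrix.

Draw independent copies $h_1,\dots,h_N$ of $h$ and $y_1,\dots,y_N$ of $y$. Let $Q_{\bv h}$ be the product law on $\{\pm1\}^N$ with mean $\tanh\bv h$, and put $\bv a=(\bv w-\tanh\bv h)/\sqrt{\chi_w}$.

For a cutoff $\ell$, define a bounded function $f_y$ as follows. If $|x|\le\ell$, then $f_y\phi$ is the density of $a_z$ given $y$, conditioned on $|a_z|\le\ell$. Otherwise $f_y\phi$ is the standard normal density conditioned on $[0,1]$. In both cases,
\begin{equation}\label{supp}
m_y+\sqrt{1-c}\,\zeta\ge0\qquad\text{if }\iota=1\text{ and }f_y(\zeta)>0 .
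\end{equation}
Set
\[
\mathcal Y=\sum_{\bv w:\ ||\bv a|^2-N|\le N^{3/4}}Q_{\bv h}(\bv w)\prod_{k\le k_1}f_{y_k}\big(\zeta_k(\bv a/|\bv a|)\big).
\]
This has the form $\cZ_{k_1}(0)$.

\begin{proposition}\label{moment}
Let $\delta>0$ and $\tau_1<1$. For every sufficiently large $\ell$ there is an $\eps>0$ such that $\E\mathcal Y^{1+\eps}\le e^{7\delta\eps N}$ for all large $N$.
\end{proposition}

\begin{proof}
For $0\le\chi\le1/(1+\sigma)$ put $V=\chi/(1-\sigma\chi)$ and
\[
\cH(\sigma,\chi)=-\frac\sigma2+\frac12\ln(1+\sigma V)+K(V)
=-\frac\sigma2-\frac12\ln\chi-I_z\Big(\frac1\chi-1-\sigma\Big).
\]
This function is convex in $\chi$. Indeed, \eqref{immse} gives $\partial_\chi^2\cH=\E(\mathsf v/\chi-1)^2/(2\chi^2)$, where $\mathsf v$ is the posterior variance of $a_z$. Since $K$ is nonnegative and continuous, we can choose $\sigma_1$ such that $\cH(\sigma,\chi)\ge\cH(\sigma,0)-\delta/2$ whenever $\sigma\ge\sigma_1-1$.

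For $\sigma_0\in[0,\sigma_1]$ and $\gamma_0=\gamma(\sigma_0)$, put
\[
T_{\sigma_0}(\tau,\sigma)=U(\sigma_0)+(1-\tau)\Big[\frac\sigma2-\frac12\ln\Big(1+\frac\sigma{1+\gamma_0}\Big)-K\Big(\frac1{1+\gamma_0}\Big)\Big].
\]
With $\chi_0=1/(1+\gamma_0+\sigma)$, this function satisfies
\[
2\partial_\sigma T_{\sigma_0}=(1-\tau)(1-\chi_0),\qquad
\partial_\tau T_{\sigma_0}=\cH(\sigma,\chi_0),\qquad
T_{\sigma_0}(0,\sigma_0)=\frac{\sigma_0}2-I_w(\sigma_0).
\]
Lemma \ref{stab} gives $T_{\sigma_0}(\tau_1,0)\le0$.

Let $\bar T=\lambda^{-1}\ln\sum e^{\lambda T_{\sigma_0}}$, where the sum runs over a finite grid. For a fine grid and large $\lambda$, we have $\bar T(0,\sigma)\ge\sigma/2-I_w(\sigma)-\delta/2$ and $\bar T(\tau_1,0)\le\delta$. By convexity of $\cH$, there is a weighted average $\bar\chi$ of the $\chi_0$ such that
\[
2\partial_\sigma\bar T=(1-\tau)(1-\bar\chi),\qquad\partial_\tau\bar T\ge\cH(\sigma,\bar\chi).
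\]
We apply Proposition \ref{comp} with $n=1+\eps$ and
\[
T=(1-\tau)\sigma/2+\eps\,[\bar T+\delta(1+\tau)+\varpi(\sigma)].
\]

For (i), the restriction on $|\bv a|$ gives
\[
\cZ_0\le e^{N\sigma/2+C(N^{3/4}+N^{-1/4}|\bv g|^2)}\prod_i\Lambda_i,\qquad
\Lambda_i=\E_{w_i}e^{\theta g_ia_i-\sigma a_i^2/2}.
\]
The $\Lambda_i$ are independent likelihood ratios, with $\E\Lambda_i=1$ and $\E\Lambda_i\ln\Lambda_i=\sigma/2-I_w(\sigma)$. Hence $\cF_0/N\le\sigma/2+\eps[\sigma/2-I_w(\sigma)]+O(\eps^2)+o(1)$, and (i) holds for small $\eps$.

Suppose that (iii) fails along a sequence $\eps\downarrow0$, and take a limit point. Expanding \eqref{Delta} gives
\begin{equation}\label{expand}
\frac{\Delta_n+\sigma/2}\eps\to-\frac\sigma2+\frac12\ln(1+\sigma V)+K^\ell(V)-\frac{a(1-V)}2\,\E f_y(\xi)(\xi^2-1).
\end{equation}
Here $K^\ell(V)=\E[(P_Vf_y\ln P_Vf_y)(\sqrt{1-V}\xi)]$ is the analogue of $K$ for the truncated laws. The last term of \eqref{expand} tends to zero as $\ell\to\infty$.

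If $Q=(1-\lambda)Q'+\lambda Q''$, the divergence of $Q$ from a given law is at least $1-\lambda$ times that of $Q'$, minus the binary entropy of $\lambda$. Therefore $K^\ell\le K+o(1)$ uniformly in $V$ as $\ell\to\infty$. For large $\ell$, the right side of \eqref{expand} is thus at most $\cH(\sigma,\chi)+\delta/4$.

If $0<\sigma\le\sigma_1-1$, the slope condition gives $\chi=\bar\chi$. If $\sigma=0$, it gives $\chi\ge\bar\chi$, and $\cH(0,\cdot)=K$ is nonincreasing. If $\sigma>\sigma_1-1$, it gives $\chi\le\bar\chi$, and convexity gives $\cH(\sigma,\chi)\le\max\{\cH(\sigma,0),\cH(\sigma,\bar\chi)\}$. In every case the limit in \eqref{expand} is at most $\partial_\tau\bar T+3\delta/4$, which contradicts the failure of (iii).

Since $T(\tau_1,0)\le3\delta\eps$ and $n<2$, the proposition follows.
\end{proof}

\subsection{The TAP approach and the lower bound}
Keep the same solution, and suppose $\alpha<1$. Define
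\[
\psi_w(h)=\frac{\tanh h}{\chi_w}-h,\qquad
\psi_z(\iota,k)=\frac{\sqrt{V_0}}{\chi_w}\,m_{(\iota,\sqrt{V_0}k)}-k .
\]
Let $h\sim\mathcal N(0,r)$ and $k\sim\mathcal N(0,t^2/V_0)$. We use \eqref{RS} and the identities $\E xR(x)=-t^2b$ and $\E R(x)^2=(1+t^2)b$ for $x=t\xi$. They give
\[
\E\psi_w'=\E\psi_z'=0,\quad\E\psi_w^2=t^2/V_0,\quad\E\psi_z^2=r,\quad
\E(\psi_w')^2=C_w,\quad\E(\psi_z')^2=C_z .
\]
Put $\iota_i=1\{i\le p\}$. Start from $\bv h^1\sim\mathcal N(0,rI)$, independent of $O$, and iterate
\begin{equation}\label{vamp}
\bv k^j=O\psi_w(\bv h^j),\qquad\bv h^{j+1}=O^{\rm T}\psi_z(\bv\iota,\bv k^j).
\end{equation}

Both functions and their derivatives are Lipschitz, and the mean derivatives vanish. The general state evolution theorem of \cite{RSF} then gives the following for each fixed $j$. The empirical laws of $(\bv h^2,\dots,\bv h^j)$ and of $(\bv\iota,\bv k^1,\dots,\bv k^j)$ converge in probability, together with their second moments. The limiting fields are centered and jointly Gaussian, independent of $\iota$, with variances $r$ and $t^2/V_0$ respectively. (The recursion of \cite{RSF} also subtracts the empirical mean derivatives, which tend to zero here.)

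For centered jointly Gaussian $h,h'$ of equal variance, the Hermite expansion gives $\E[\psi(h)-\psi(h')]^2\le\E(\psi')^2\,\E(h-h')^2$. Since $O$ is an isometry,
\begin{equation}\label{geo}
\lim_{N\to\infty}N^{-1}|\bv h^{j+1}-\bv h^j|^2\le C\,(C_wC_z)^j .
\end{equation}
This tends to zero by Lemma \ref{stab}. Hence $O\tanh\bv h^j=\chi_w(\bv k^j+O\bv h^j)$ is close to $\sqrt{V_0}\,m_{(\bv\iota,\sqrt{V_0}\bv k^j)}$ for large $j$.

\begin{proposition}\label{lower}
If $\alpha<1$ and $S>0$, then for all $\beta,\delta>0$ we have $Z^+\ge e^{N(S-\delta)}$ w.h.p.
\end{proposition}

\begin{proof}
We write $\approx$ when the norm of the difference, divided by $\sqrt N$, is w.h.p.\ as small as we wish once $j$ and $\ell$ are large and $\tau_1$ is close to one.

Given the first $j$ rounds of \eqref{vamp}, the matrix $O$ is Haar distributed subject to a prescribed isometry between two subspaces $\mathcal S$ and $\mathcal S'$ of dimension at most $2j$. Independently draw the variables $(\bv h,\bv y)$ and a Haar matrix $O'$, and use them to define $\mathcal Y$.

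Permute the rows and columns of $O$, in a way that depends only on the iterates and on $(\bv h,\bv y)$, so that $\bv h^j$ matches $\bv h$ and $(\bv\iota,\sqrt{V_0}\bv k^j)$ matches $\bv y$. By state evolution, the errors are $o(\sqrt N)$ in norm, with $o(N)$ mismatched values of $\iota$. We realize the conditional law of $O$ as $O=\mathcal RO'$. Here $\mathcal R$ is orthogonal and depends on $O'$ only through its restriction to $\mathcal S$. It corrects that restriction to the prescribed one, and it is the identity on $(\mathcal S'+O'\mathcal S)^\perp$.

Consider the joint law of these variables and $\bv w$, with weight proportional to the summand of $\mathcal Y$. On compact sets each $\zeta_k$ has density $\phi\cdot(1+O(1/N))$, so $\E\mathcal Y\ge c_0$. Up to a bounded change of density, the pairs $(h_i,w_i)$ and $(y_k,\zeta_k)$ are all independent, and $\zeta_k$ has density $f_{y_k}\phi$. Put $\zeta_k=0$ for $k>k_1$. Three facts hold w.h.p.\ under this law.

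First, $O'\bv a\approx\bv\zeta$. The squared norm remaining after $k$ coordinates of $O'\bv a$ is $|\bv a|^2\prod_{i\le k}[1-\zeta_i^2/(N-i+1)]$. This equals $N(1-k/N)^{\E\zeta_1^2}+o(N)$ for $k\le k_1$, and $\E\zeta_1^2\to1$ as $\ell\to\infty$.

Second, $O\bv a\approx O'\bv a$. Given $(\bv h,\bv y)$, the coordinates of $\bv a$ and $\bv\zeta$ are independent and bounded. The mean of $\bv a$ is zero and that of $\bv\zeta$ is $\approx\bv0$. So the projection of $\bv a$ on $\mathcal S$ is $o(\sqrt N)$, and that of $O'\bv a$ on $\mathcal S'$ is $\approx\bv0$. Given $O'\bv a$, the rest of $O'$ is uniform, so $O'\mathcal S$ is asymptotically orthogonal to both $\mathcal S'$ and $O'\bv a$. Thus $\mathcal R$ almost fixes $O'\bv a$.

Third, $-N^{-1}\ln Q_{\bv h}(\bv w)\to H(0)$ and $N^{-1}\sum_k\ln f_{y_k}(\zeta_k)\to\tau_1K^\ell(0)$. The summand of $\mathcal Y$ is therefore at most $e^{-N(S-\delta)}$ if $\ell$ is large.

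The first two facts give
\[
O\bv w=O\tanh\bv h+\sqrt{\chi_w}\,O\bv a\approx\sqrt{V_0}\,\big(m_{\bv y}+\sqrt{1-c}\,\bv\zeta\big).
\]
By \eqref{supp}, and since $m_y>0$ when $\iota=1$, we get $|(X\bv w)_-|\le\delta\sqrt N$.

Let $\mathcal Y'$ be the part of $\mathcal Y$ coming from those $\bv w$ that satisfy this bound and the bound on the summand. We have shown that $\E\mathcal Y'\ge c_0$. Apply Proposition \ref{moment} with $\delta^2/8$ in place of $\delta$. H\"older's inequality gives, for large $N$,
\[
\Pp(\mathcal Y'\ge c_0/2)\ge(c_0/2)^{1+1/\eps}\,(\E\mathcal Y^{1+\eps})^{-1/\eps}\ge e^{-\delta^2N}.
\]
Let $\varrho(X)$ be the $\lceil e^{N(S-2\delta)}\rceil$th smallest of the numbers $|(X\bv w)_-|/\sqrt N$. Then $\Pp(\varrho\le\delta)\ge e^{-\delta^2N}$.

The function $\varrho$ is $1$-Lipschitz in the Hilbert--Schmidt norm. Since $p<N$, concentration on $SO(N)$ applies: $\varrho$ deviates from its median by more than $x$ with probability at most $Ce^{-c_0Nx^2}$, with absolute constants \cite{Led}. Hence $\varrho\le C\delta$ w.h.p., and $Z^+\ge e^{N(S-2\delta-C^2\beta\delta^2)}$. As $\delta$ is arbitrary, the proposition follows.
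\end{proof}

\subsection{Return to hard constraints}
\begin{lemma}\label{hard}
For $\alpha<1$ and $\delta>0$,
\[
\lim_{\beta\to\infty}\limsup_{N\to\infty}\frac1N\,\E\ln\frac{\max(Z^+,e^{\delta N})}{\max(Z^-,e^{\delta N})}=0 .
\]
\end{lemma}

\begin{proof}
Replace $f^+$ by $f^-$ in one row at a time. Each replacement costs at most $N\ln2$. It suffices to show that its expected cost tends to zero, uniformly in the row, as $N\to\infty$ and then $\beta\to\infty$.

Remove the factor of the row $\bv e$ under consideration, and condition on the other rows of $X$. Let $\nu$ be the resulting Gibbs measure, and let $P'$ project onto the orthogonal complement of those rows. Then $\bv e=P'\bv g/|P'\bv g|$ for a standard Gaussian vector $\bv g$. We may assume that $P'$ satisfies \eqref{kashin}. We may also assume that the remaining partition function exceeds $e^{\delta N}$, since otherwise the cost is zero.

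Every atom of $\nu$ is then at most $e^{-\delta N}$. Hence $l$ independent samples $\bv w^i$ have pairwise Hamming distances at least $c_0N$, except with probability $l^2e^{-\delta N/2}$. For such samples, \eqref{kashin}, Sudakov's inequality and Gaussian concentration give $\Pp(\max_i\bv g\cdot P'\bv w^i\le0)\le l^{-c_0}$.

Write $z=\bv e\cdot\bv w$ and $\pi_+=\nu(z>0)$. We have shown that $\E(1-\pi_+)^l\le2l^{-c_0}$ for $2\le l\le e^{\delta N/8}$. Thus $\Pp(\pi_+\le1/l)\le8l^{-c_0}$ on this range.

Choose $c_1>0$ such that $\E\nu(e^{c_1z^2})\le C$, and define $\lambda>0$ by $e^{c_1\lambda^2}=2\nu(e^{c_1z^2})/\pi_+$. Then $\Pp(\lambda>x)\le Ce^{-c_0x^2}$ for $x\le\ln N$. In particular, the event $\lambda>\ln N$ contributes $o(1)$ to the expected cost. Markov's inequality gives $\nu(0<z\le\lambda)\ge\pi_+/2\ge e^{-c_1\lambda^2}$. On $\lambda\le\ln N$, the cost is therefore at most
\[
\ln\frac{\nu(f^+)}{\nu(f^-)}\le\min\big\{c_1\lambda^2+\lambda^4,\ \nu(f^+-f^-)\,e^{c_1\lambda^2+\lambda^4}\big\}.
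\]
The first bound is uniformly integrable. For each $\bv w$, the variable $z$ is asymptotically Gaussian with variance in $[\kappa^2,1/(1-\alpha)]$. Hence $\E\nu(f^+-f^-)\to0$ in the stated order of limits, and the second bound tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\alpha<\alpha_c$, and take any solution of \eqref{RS}. Its value satisfies $S\ge s(\alpha)>0$. Proposition \ref{lower} bounds $Z^+$ from below with exponent $S$, and Proposition \ref{upper} bounds $Z^-$ from above with exponent $s(\alpha)$. Apply Lemma \ref{hard} with $\delta<s(\alpha)$, together with Markov's inequality. Since $Z^-\le Z\le Z^+$, we obtain $S=s(\alpha)$ and $N^{-1}\ln Z\to s(\alpha)$ in probability.

Every critical point of $t\mapsto\max_\theta S$ is therefore a global minimum. If there were two, the function would be constant between them. This is impossible, because $c-\alpha b(t)$ is real analytic in $\theta>0$ along the curve of maximizers and does not vanish identically. The rest of (b) follows from Lemma \ref{stab} and \eqref{AT}.

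Finally let $\alpha_c<\alpha'<\alpha\le1$. By Proposition \ref{upper} and Lemma \ref{hard}, for every $\delta>0$ the first $p'=\lfloor\alpha'N\rfloor$ constraints have at most $e^{\delta N}$ solutions w.h.p. The signs of the later rows can be flipped independently without changing the law of $X$. Each of these solutions therefore survives with conditional probability at most $2^{-(p-p')}$. Taking $\delta<(\alpha-\alpha')\ln2$ gives $Z=0$ w.h.p.
\end{proof}

\section{Examples}
\subsection{The branch point and the capacity}
Equations \eqref{RS} can be solved parametrically. A value of $r$ determines $\chi_w$, $c$ and $t$, and then $\alpha=c/b(t)$. Since $c$ increases with $r$, exactly one point of this curve has $c=1/2$. Simple quadrature gives the following values. They carry no certified error bounds, and section 3 does not use them.
\[
\begin{array}{cccccc}
r&c&t^2&\alpha&S&C_wC_z\\ \hline
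2.84&0.500&0.38&0.810&0.116&0.2\\
5.50&0.556&0.89&0.929&0.011&0.4
\end{array}
\]
The first row reproduces the reported value $\alpha_{\rm AT}\simeq0.810$. At that point $C_wC_z$ is far from one, and the sign change in \eqref{AT} comes from the denominator. In the second row the slope of the entropy is $L(t)\simeq-0.97$, which gives $\alpha_c\simeq0.940$, as in \cite{Kab}.

For independent patterns $F=-\alpha xy/2$ has a single sheet, so this effect cannot occur there.

\subsection{The TAP equations on both sheets}
For orthogonal patterns, the TAP equations of \cite{Kab} with the RS values of the macroscopic parameters read
\[
\bv m_w=\tanh\bv h_w,\qquad\bv m_u=\frac{R(\bv h_u/\sqrt{V_0})}{\sqrt{V_0}},\qquad
\bv h_w=X^{\rm T}\bv m_u+\frac c{\chi_w}\bv m_w,\qquad\bv h_u=X\bv m_w-V_0\bv m_u .
\]
Take $\bv h_w=\bv h^j$, and let $\bv h_u$ consist of the first $p$ coordinates of $V_0\bv k^j$. Define $\bv m_w$ and $\bv m_u$ by the first two equations. By \eqref{vamp}, the residuals of the other two have norm at most $C|\bv h^{j+1}-\bv h^j|$. For every $\alpha<\alpha_c$, \eqref{geo} then shows that the limit of the mean squared residual as $N\to\infty$ decays geometrically in $j$. This holds on both sheets of $F$, so the failure of an iteration at $\alpha=0.9$ does not indicate an instability of the RS solution.

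\section{Summary}
For the Ising perceptron at zero margin with Haar orthogonal patterns, we have proved that the RS entropy is exact wherever it is positive, and that its zero is the capacity. Below capacity the AT expression of \cite{Kab} can change sign only at the branch point of $F$. The reason for stability is the differential inequality \eqref{key}, which compares the entropy of a weight with the non-Gaussianity of a constraint at equal mean square error.

The theorem does not address concentration of the overlap between solutions, or satisfiability at $\alpha=\alpha_c$ itself. Nonzero margins and other singular value distributions also remain to be studied. In particular, it would be interesting to know whether some spectrum produces a true AT instability at positive entropy.

\end{document}
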